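\documentclass{article}
\usepackage{natbib,times,amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Price of Crowdsourced Outcome Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized prediction market is settled by arbiters who may own shares in it. Freeman, Lahaie, and Pennock showed how to pay such arbiters to report truthfully, using a budget that does not fall as arbiters are added. We determine exactly the least budget with which \emph{any} protocol can settle a market accurately. The result holds for every target payout and every stochastically relevant model of conditionally i.i.d.\ signals from a finite set. For yes-or-no signals and a smooth prior vanishing at its endpoints, estimating the share of yes signals costs more than the largest stake, however many arbiters there are, and it is optimal to split a pot among the winning voters. With three or more signals the answer changes. For a generic one-parameter model, an arbitrarily small budget suffices against unlimited stakes and coalitions of any fixed size.
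\end{abstract}

\section{Introduction}

The price in a prediction market is a forecast of what its security will pay. When no trusted party is available to set that payout, it is set by a panel of arbiters. Trading is anonymous, so any arbiter may secretly profit from the verdict. Many questions also leave room for interpretation, so a lie cannot be told apart from honest dissent.

\citet{flp} gave a mechanism for this setting. Each share pays the fraction of arbiters who vote yes, and trading fees finance peer prediction payments. If no arbiter holds more than $S$ shares, a budget of $2S/\delta$ makes truthful voting an equilibrium, where $\delta$ measures the correlation between signals. They observe that the number of arbiters cancels out of this bound, and they name the cap on positions as their main restriction.

The basic question left by their work is whether these limitations belong to their mechanism or to the problem. A protocol could hold appeals, draw random panels, ask arbiters to declare their positions, or use a payout that is not monotone in the votes. Can some such design let a large crowd secure large stakes with a small budget? We answer this question in three steps.

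First, we find the \emph{price of settlement} (Theorem~\ref{thm:price}). We give a formula for a number $\kappa$ that depends only on the prior and the target payout. With a budget below $\kappa S$, every protocol has error bounded away from zero, uniformly in the number of arbiters. With a budget above $\kappa S$, one round of anonymous, truthful voting makes the error arbitrarily small. If $\kappa=0$, no cap on positions is needed.

Second, we solve the case of \emph{binary signals} (Theorem~\ref{thm:binary}). For smooth priors that vanish at the endpoints, the fractional payout has $\kappa>1$. Thus no design makes the cost vanish in a large crowd. The optimal mechanism keeps the fractional payout and gives the whole budget to the side that passes a calibrated threshold. For symmetric beta priors this lowers the cost from order $S/\delta$ to order $S/\sqrt\delta$.

Third, we show that \emph{richer signals} typically remove the conflict of interest (Theorem~\ref{thm:free}). Suppose the uncertainty has $d$ dimensions and there are at least $d+2$ signals. For a generic model, there is a payout rule with error $O(m^{-1/2})$ for $m$ arbiters whose expected value no coalition of a given size can change at all. Truthful reporting is then an equilibrium for all stakes and any positive budget.

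\paragraph{Related Work.}
\citet{cd} analyze a game in which two agents trade and then vote on the outcome. \citet{goel,infochain} extend the approach of \citet{flp} to other outcome-dependent incentives, and give sufficient payments for particular mechanisms. \citet{jf} compute cheapest payments when the gain from lying is given. Here that gain is itself determined by the design. \citet{liu} secure unambiguous markets with slashable deposits and a trusted second tier of review, and \citet{skc} resolve a market using the forecast of a reference trader.

With finitely many states, an agent in a large group is informationally small, and information can be extracted at vanishing cost \citep{mp,gmp}. An ambiguous question has a continuum of states. An accurate payout must then respond to small changes in the tally, so the arbiters' total influence need not vanish. \citet{kat} study two fully biased agents who must be made indifferent among their reports. The closest work on large groups is that of \citet{best}, who study independent signals without transfers. Their analysis uses deviations that imitate a shift in the state, and their optimal mechanism punishes excessive consensus. Both ideas reappear below. \citet{song} show that a source of Gaussian measurements can be deterred exactly when its manipulation differs from a change in the true value. To our knowledge, earlier work gives neither the optimal budget for settlement nor the generic result of Theorem~\ref{thm:free}.

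We also use several classical ideas: duality with undetectable deviations \citep{rahman}, payments built from linearly independent beliefs \citep{cm}, the identity between influence and derivatives \citep{russo}, the integration by parts behind the van Trees inequality \citep{gl}, and U-statistics \citep{hoeffding}. Rewarding the winning side of a vote is familiar from oracle designs such as Augur \citep{augur}.

\section{Preliminaries}

\paragraph{Signals and targets.}
Let $\Sigma$ be a set of $n\ge2$ signals, and let $\Delta\subset\R^\Sigma$ be the probability simplex, with vertices $e_x$ and tangent space $Z=\{z:\sum_xz_x=0\}$. A state $p\in\Delta$ is drawn from a known prior $\pi$, which may be any Borel probability measure. Given $p$, the $m$ arbiters receive independent signals $x_1,\dots,x_m$ with law $p$. By de Finetti's theorem, this is the general model of an unlimited pool of exchangeable arbiters. We write $\E_p$ for expectation given $p$. We assume \emph{stochastic relevance}: each $\mu(x)=\E[p_x]$ is positive, and the posterior means $b_x=\E[p\mid x_i=x]$ are distinct.

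The \emph{target} is a Borel function $G:\Delta\to[0,1]$, which specifies what a share ought to pay. For binary signals we write $\theta=p_1$ and $\mu=\E[\theta]$. The fractional target is $G=\theta$, and the majority target is $G=\mathbf 1[\theta>1/2]$. The update strength of \citet{flp} is $\delta=\mathrm{Var}(\theta)/(\mu(1-\mu))$.

\paragraph{Protocols.}
Arbiter $i$ privately holds $s_i\in\R$ shares. If each share pays $\hat X$, her utility is $s_i\hat X$ plus her payment. A \emph{protocol with budget $K>0$} consists of a game among the arbiters and a strategy for each arbiter, which depends on her own stake and signal. The game may have many rounds and chance moves, but has no access to $p$ except through the arbiters. It ends with a payout $\hat X\in[0,1]$ and nonnegative payments totaling at most $K$. Fines are covered by counting the arbiters' deposits as part of $K$.

For $S>0$, the protocol is \emph{$S$-secure} if its strategies form a Bayes--Nash equilibrium for every stake vector in $[-S,S]^m$. Its \emph{error} is the supremum of $\E|\hat X-G(p)|$ over these stake vectors. The strategies need not be truthful, and the game need not treat arbiters alike.

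A \emph{direct mechanism} asks for one simultaneous report $\hat x_i\in\Sigma$ from each arbiter and treats the arbiters symmetrically. We write $\hat p=\frac1m\sum_ie_{\hat x_i}$ for the tally.

\section{Mechanism}

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item Market stage. Agents trade a security paying $\hat X$. Trading fees supply a budget $K$.
\item Arbitration stage.
\begin{enumerate}
\item The arbiters simultaneously report signals, with tally $\hat p$.
\item Each share pays $\hat X=F(\hat p)$.
\item An arbiter who reported $y$ receives $K\,t_y(\hat p)/m$.
\end{enumerate}
\end{enumerate}
\end{framed}
\caption{The direct mechanism with payout rule $F$ and schedule $t$.}
\label{fig:mech}
\end{figure}

Figure~\ref{fig:mech} describes a family of direct mechanisms. We will show that no protocol is cheaper than the best of them.

\subsubsection*{Market stage}

The security is defined by a smooth \emph{payout rule} $F:\Delta\to[0,1]$. Reporting $y$ in place of $x$ moves the tally by $(e_y-e_x)/m$. Accordingly, the \emph{influence} of this lie is
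\[ I_{xy}(F)=\E\big[p_x\,DF(p)[e_y-e_x]\big], \]
where $DF(p)[z]$ is the derivative in direction $z$. A rule that is close to $G$ can have very different influences from $G$.

\begin{example}\label{ex:void}
Let signals be binary and $\theta$ uniform. With $j$ yes votes, pay $g(j)=j/m$, except that $g(0)=g(m)=1/2$. The exception has probability $2/(m+1)$, so the error for the fractional target tends to zero. An arbiter with signal $1$ assigns probability proportional to $j+1$ to there being $j$ other yes votes. Her expected effect on the payout is therefore proportional to
\[ \sum_{j=0}^{m-1}(j+1)\big(g(j+1)-g(j)\big)=(m+1)g(m)-\sum_{j=0}^mg(j)=0. \]
The same holds for signal $0$ by symmetry, so stakes are harmless. In contrast, for the density $6\theta(1-\theta)$ we will see that no budget below $2S$ is enough.
\end{example}

\subsubsection*{Arbitration stage}

A \emph{schedule} is a bounded Borel map $t:\Delta\to[0,\infty)^\Sigma$ with $p\cdot t(p)\le1$ for all $p$. This condition keeps total payments within the budget. The \emph{margin} of $t$ against reporting $y$ in place of $x$ is
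\[ M_{xy}(t)=\E\big[p_x\,(t_x(p)-t_y(p))\big]\le1. \]
The quadratic schedule $t^0_y(p)=1-\frac12\|p-b_y\|_2^2$ has
\begin{equation}\label{eq:quad}
M_{xy}(t^0)=\tfrac12\mu(x)\|b_x-b_y\|_2^2>0\qquad(x\ne y).
\end{equation}

\subsection*{Analysis}

We begin with the condition for truthfulness in a large panel.

\begin{lemma}\label{lem:direct}
Let $t$ be continuous $\pi$-almost everywhere, and suppose that $KM_{xy}(t)>S|I_{xy}(F)|$ for all $x\ne y$. For all large $m$, truthful reporting is a strict equilibrium of the mechanism in Figure~\ref{fig:mech} for all stakes in $[-S,S]$. Its error tends to $\E|F-G|$.
\end{lemma}

\begin{proof}
When the other arbiters are truthful, $\hat p\to p$ almost surely, whatever arbiter $i$ reports. By bounded convergence, $m\mu(x)$ times her expected gain from reporting $y$ in place of $x$ tends to $s_iI_{xy}(F)-KM_{xy}(t)<0$. The gain is affine in $s_i$, so only the finitely many cases with $s_i=\pm S$ need checking. The error converges for the same reason.
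\end{proof}

The next lemma shows that every accurate protocol satisfies nearly the same condition. A protocol may offer different options to long and short arbiters. If it is accurate, however, its payout barely changes when all arbiters switch from short to long. The options must then be nearly equivalent.

\begin{lemma}\label{lem:reduce}
Suppose an $S$-secure protocol, with any number of arbiters, has budget $K$ and error at most $\eps$. Then there are a polynomial $F:\Delta\to[0,1]$ with $\E|F-G|\le\eps$, a schedule $t$, and numbers $\omega_x\ge0$ with $\sum_x\omega_x\le2\eps$, such that
\[ KM_{xy}(t)\ge S|I_{xy}(F)|-2S\omega_x\qquad(x\ne y). \]
\end{lemma}

\begin{proof}
Say that an arbiter has type $(a,x)$, where $a=\pm1$, if she has stake $aS$ and signal $x$. For $\lambda\in[0,1]$ put $\lambda_+=\lambda$ and $\lambda_-=1-\lambda$. Draw types independently with probabilities $\lambda_ap_x$, and let $F(\lambda,p)$ be the expected payout.

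Now let arbiter $i$ follow the strategy of type $(a,y)$, with the others drawn as before. Let $\psi^a_y(\lambda,p)$ be the expected payout, summed over $i$. Let $\tau^a_y(\lambda,p)$ be the expected payment to $i$, also summed over $i$. All these functions are polynomials. Write $\bar\psi_y=\sum_a\lambda_a\psi_y^a$ and $\bar\tau_y=\sum_a\lambda_a\tau^a_y$. The expected payout is multilinear in the $m$ type distributions, so
\begin{equation}\label{eq:russo}
\partial_\lambda F=\sum_xp_x(\psi^+_x-\psi^-_x),\qquad DF[e_y-e_x]=\bar\psi_y-\bar\psi_x.
\end{equation}
The expected total payment is $p\cdot\bar\tau$, so $t=\bar\tau/K$ is a schedule.

By Jensen's inequality, $\E|F(\lambda,p)-G(p)|\le\eps$ for every $\lambda$. Hence $\E F(1,p)-\E F(0,p)\le2\eps$. By \eqref{eq:russo} and the mean value theorem, we can fix $\lambda$ so that the numbers $\omega_x=\E[p_x(\psi^+_x-\psi^-_x)]$ sum to at most $2\eps$.

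Let $u^a_x(b,y)=\E[p_x(aS\psi^b_y+\tau^b_y)]$. Averaging the equilibrium conditions over the other arbiters' stakes, and summing over $i$, gives $u^a_x(a,x)\ge u^a_x(b,y)$. In particular the two differences $u^a_x(a,x)-u^a_x(-a,x)$, for $a=\pm1$, are nonnegative. Their sum is $2S\omega_x$, because the payments cancel. Thus $\omega_x\ge0$, and for all $a,b,y$,
\[ u^a_x(b,x)\ge u^a_x(a,x)-2S\omega_x\ge u^a_x(b,y)-2S\omega_x. \]
Average over $b$ with weights $\lambda_b$ and apply \eqref{eq:russo}. For $F=F(\lambda,\cdot)$ this gives $KM_{xy}(t)\ge aSI_{xy}(F)-2S\omega_x$, for both signs $a$.
\end{proof}

It remains to optimize over $t$ and $F$. A \emph{flow} is a real array $A=(A_{xy})_{x\ne y}$. We associate with it the vector field and the linear functional
\[ v_A(p)=\sum_{x\ne y}A_{xy}\,p_x(e_y-e_x),\qquad
\ell_A(F)=\sum_{x\ne y}A_{xy}I_{xy}(F)=\E\big[DF[v_A]\big]. \]
A nonnegative flow $W$ describes arbiters who turn $x$ into $y$ at rate $W_{xy}$. For such a flow put $\|W\|=\max_x\sum_yW_{xy}$, and define its \emph{exposure}
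\[ \rho(W)=\E\Big[\max_{y:\,p_y>0}\frac{-v_W(p)_y}{p_y}\Big]. \]
The maximum is at most $\|W\|$. It is nonnegative, because the coordinates of $v_W(p)$ sum to zero and $v_W(p)_y\ge0$ when $p_y=0$. Exposure is the largest penalty that a unit budget can impose on $W$.

\begin{lemma}\label{lem:rho}
For $W\ge0$, the supremum of $\sum_{x\ne y}W_{xy}M_{xy}(t)$ over all schedules is $\rho(W)$. The supremum over continuous schedules is the same.
\end{lemma}

\begin{proof}
The sum equals $-\E[v_W\cdot t]$, which is at most $\rho(W)$ because $p\cdot t\le1$. Let $y(p)$ be a Borel choice of maximizer in the definition of $\rho$. The schedules $e_{y(p)}/\max\{p_{y(p)},\eta\}$ approach the bound as $\eta\downarrow0$, by monotone convergence. Each is a $\pi$-almost everywhere limit of uniformly bounded, continuous, nonnegative maps $t'$. Dividing $t'$ by $\max\{1,p\cdot t'\}$ gives continuous schedules with the same limit.
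\end{proof}

Call a flow $A$ \emph{concealed} if there is a constant $C$ such that $|\ell_A(F)|\le C\max_\Delta|F|$ for all polynomials $F$. This is Skorohod differentiability of $\pi$ along $v_A$ \citep{bogachev}. Informally, a small displacement of the tally along $v_A$ cannot be told apart from a different draw of the state. By the Weierstrass and Riesz theorems, a concealed flow satisfies $\ell_A(F)=\int F\,d\nu_A$ for a unique finite signed measure $\nu_A$. Write its Lebesgue and Jordan decompositions as $\nu_A=h_A\pi+\sigma_A^+-\sigma_A^-$, with $\sigma_A^\pm$ singular to $\pi$. The \emph{gain} of $A$ is
\[ \gamma(A)=\begin{cases}\E[G\,h_A]-\sigma_A^-(\Delta)&\text{if $A$ is concealed,}\\-\infty&\text{otherwise.}\end{cases} \]
This is the part of the influence of $A$ that no accurate rule can remove. Let $\cF_\eps$ be the convex set of polynomials $F:\Delta\to[0,1]$ with $\E|F-G|\le\eps$.

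\begin{lemma}\label{lem:gamma}
As $\eps\downarrow0$, $\gamma_\eps(A)=\inf_{F\in\cF_\eps}\ell_A(F)$ increases to $\gamma(A)$.
\end{lemma}

\begin{proof}
A Borel function with values in $[0,1]$ can be approximated, in $L^1$ of any finite measure on $\Delta$, by polynomials with values in $[0,1]$. To do so, approximate it by a continuous function and take Bernstein polynomials. In particular $\cF_\eps$ is nonempty.

Suppose $A$ is not concealed. Since $\ell_A$ vanishes on constants, there are polynomials $H:\Delta\to[0,1]$ with $\ell_A(H)$ arbitrarily negative. For fixed $F\in\cF_{\eps/2}$ and $\eps\le1$, the mixture $(1-\frac\eps2)F+\frac\eps2H$ lies in $\cF_\eps$. So $\gamma_\eps(A)=-\infty$.

Suppose $A$ is concealed. For $F\in\cF_\eps$ and any $c>0$,
\[ \ell_A(F)\ge\E[Fh_A]-\sigma_A^-(\Delta)\ge\gamma(A)-c\eps-\E\big[|h_A|\,;\,|h_A|>c\big]. \]
Letting $\eps\to0$ and then $c\to\infty$ gives $\lim\gamma_\eps(A)\ge\gamma(A)$. For the reverse inequality, take disjoint $\pi$-null sets carrying $\sigma_A^+$ and $\sigma_A^-$. Change $G$ to $0$ on the first and to $1$ on the second. The new function has integral $\gamma(A)$ against $\nu_A$. Approximating it in $L^1(\pi+|\nu_A|)$ shows that $\gamma_\eps(A)\le\gamma(A)$.
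\end{proof}

Think of $U$ as the lies of long arbiters and $V$ as the lies of short arbiters. We define the \emph{price of settlement} to be
\begin{equation}\label{eq:kappa}
\kappa=\sup_{U,V\ge0,\ U+V\ne0}\ \frac{\gamma(U-V)}{\rho(U+V)}.
\end{equation}
By \eqref{eq:quad} and Lemma~\ref{lem:rho}, $\rho(W)$ is at least a positive multiple of $\|W\|$. The concealed flows form a finite-dimensional space on which $A\mapsto\nu_A$ is linear, so $\gamma(U-V)$ is at most a multiple of $\|U+V\|$. Hence $\kappa$ is finite. Taking $U=V$ shows that $\kappa\ge0$.

To handle unlimited stakes we need an exact formula for influence at finite $m$. Write $(m)_k=m(m-1)\cdots(m-k+1)$.

\begin{lemma}\label{lem:ustat}
Each polynomial $F$ of degree at most $m$ on $\Delta$ is the mean $F(p)=\E_p[g_F]$ of a unique symmetric function $g_F:\Sigma^m\to\R$. For fixed $F$, we have $g_F=F(\hat p)+O(1/m)$ uniformly. For $r\le m$,
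\begin{equation}\label{eq:expand}
\E_p\,g_F(y_1,\dots,y_r,x_{r+1},\dots,x_m)=\sum_{T\subseteq\{1,\dots,r\}}\frac{D^{|T|}F(p)\big[(e_{y_i}-p)_{i\in T}\big]}{(m)_{|T|}}.
\end{equation}
\end{lemma}

\begin{proof}
Symmetric functions on $\Sigma^m$ correspond to symmetric $m$-linear forms on $\R^\Sigma$. Homogenizing and polarizing $F$ gives the unique such form $\tilde F$ with $\tilde F(p,\dots,p)=F(p)$ on $\Delta$. For $z_j\in Z$ we have $D^kF(p)[z_1,\dots,z_k]=(m)_k\tilde F(z_1,\dots,z_k,p,\dots,p)$. Substituting $e_{y_i}=p+(e_{y_i}-p)$ in $\tilde F(e_{y_1},\dots,e_{y_r},p,\dots,p)$ gives \eqref{eq:expand}. If $F$ has degree $k$, then by uniqueness $g_F$ is the average of the $k$-linear form of $F$ over $k$-tuples of distinct arbiters. The average over all $k$-tuples is $F(\hat p)$, and only a fraction $O(1/m)$ of tuples contain a repetition.
\end{proof}

\begin{theorem}\label{thm:price}
Fix any stochastically relevant prior and any target.
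\begin{enumerate}
\item[(a)] If $K<\kappa S$, there is an $\eps>0$ such that every $S$-secure protocol with budget $K$, for any number of arbiters, has error greater than $\eps$.
\item[(b)] If $K>\kappa S$, then for every $\eps>0$ and all large $m$ there is a direct mechanism with budget $K$ and error at most $\eps$ in which truthful reporting is a strict equilibrium for all stakes in $[-S,S]$.
\item[(c)] If $\kappa=0$, then for every $K>0$ the mechanism in (b) can be chosen to work for all real stakes at once.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose a protocol has error at most $\eps$. Multiply the inequalities of Lemma~\ref{lem:reduce} by $U_{xy}+V_{xy}$, add them, and apply Lemma~\ref{lem:rho}. For some $F\in\cF_\eps$ we obtain
\begin{equation}\label{eq:lower}
K\rho(U+V)\ge S\,\ell_{U-V}(F)-4S\eps\|U+V\|.
\end{equation}
Choose $U,V$ with $S\gamma(U-V)>K\rho(U+V)$. By Lemma~\ref{lem:gamma}, \eqref{eq:lower} fails for all $F\in\cF_\eps$ once $\eps$ is small.

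(b) Consider the convex set of arrays
\[ \big(KM_{xy}(t)-SI_{xy}(F),\ KM_{xy}(t)+SI_{xy}(F)\big)_{x\ne y}, \]
where $t$ is a continuous schedule and $F\in\cF_{\eps/2}$. Suppose it misses the open positive orthant. A separating hyperplane then gives $U,V\ge0$, not both zero, such that $K\sum(U+V)_{xy}M_{xy}(t)\le S\ell_{U-V}(F)$ for all such $t$ and $F$. By Lemmas~\ref{lem:rho} and~\ref{lem:gamma},
\[ K\rho(U+V)\le S\gamma(U-V)\le S\kappa\rho(U+V), \]
which contradicts $K>\kappa S$. So some pair $(F,t)$ satisfies the hypothesis of Lemma~\ref{lem:direct}.

(c) Assume $\eps<1$ and put $a=\eps/4$. The argument for (b), with stake bound $1$ and budget $\eta$, gives $F\in\cF_a$ with all $|I_{xy}(F)|<\eta$. The map $I=(I_{xy})$ is linear and has finite-dimensional range. So there is a polynomial $H$ with $I(H)=I(F)$ and $\max|H|\le C\eta$, where $C$ does not depend on $\eta$. Take $\eta<a/C$ and set
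\[ F'=a+(1-2a)(F-H). \]
Then $0<F'<1$, $\E|F'-G|\le3a$, and $I(F')=0$. For large $m$, the payout $g_{F'}$ lies in $[0,1]$ and has error at most $\eps$. By \eqref{eq:expand} with $r=1$, an arbiter's expectation of this payout does not depend on her report. Paying according to $t^0$ makes truthful reporting strictly best for large $m$.
\end{proof}

\paragraph{Binary signals.}
The \emph{pot schedule} $t^c$, for $0<c<1$, divides the budget equally among the yes voters if their fraction exceeds $c$, and among the no voters otherwise. That is, $(t^c_0,t^c_1)$ is $(0,1/\theta)$ for $\theta>c$ and $(1/(1-\theta),0)$ for $\theta\le c$.

\begin{theorem}\label{thm:binary}
Let $\theta$ have an absolutely continuous density $w$ with $w(0)=w(1)=0$, and let $G$ be nondecreasing. Then
\begin{equation}\label{eq:binary}
\kappa=\max_{0\le c\le1}\frac{\int_0^1\big(c(1-\theta)+(1-c)\theta\big)w\,dG}{\rho_c},\qquad
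\rho_c=\E\max\Big\{\frac{\theta-c}{\theta},\frac{c-\theta}{1-\theta}\Big\}.
\end{equation}
For the fractional target, the following also hold.
\begin{enumerate}
\item[(a)] We have $\kappa>1$. If the Fisher information $J=\int (w')^2/w$ is finite, then every $S$-secure protocol with error $\eps$ has budget
\[ K\ge S\big(1-\sqrt{J\eps}-4\eps\big). \]
\item[(b)] There is a threshold $c$ such that, for every $K>\kappa S$ and all large $m$, the fractional payout with schedule $t^c$ makes truthful reporting a strict equilibrium for all stakes in $[-S,S]$.
\end{enumerate}
\end{theorem}

\begin{proof}
A flow moves $\theta$ with velocity $v=A_{01}(1-\theta)-A_{10}\theta$. Integration by parts gives $\ell_A(F)=-\int F\,(vw)'\,d\theta$. Hence every flow is concealed. There is no singular part, since $(vw)'=0$ almost everywhere on $\{w=0\}$. Therefore $\gamma(A)=-\int G\,(vw)'\,d\theta=\int vw\,dG$.

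Normalize $W=U+V$ so that $(W_{01},W_{10})=(c,1-c)$. Its velocity is $c-\theta$, so $\rho(W)=\rho_c$. Given $W$, the gain of $A=U-V$ is largest at $(A_{01},A_{10})=(c,-(1-c))$. The resulting ratio is continuous in $c$, which proves \eqref{eq:binary}.

(a) Take $c=1/2$. The numerator in \eqref{eq:binary} is $1/2$ and $\rho_{1/2}<1/2$, so $\kappa>1$. Here $v=1/2$ and $\|W\|=1/2$. For $F\in\cF_\eps$ we have $\E(F-\theta)^2\le\eps$, so the Cauchy--Schwarz inequality gives
\[ 2\ell_A(F)=1-\int(F-\theta)w'\,d\theta\ge1-\sqrt{J\eps}. \]
Substituting in \eqref{eq:lower} gives the bound.

(b) The margins of $t^c$ are
\[ M_{10}=\Pr[\theta>c]-\E\Big[\frac{\theta}{1-\theta};\theta\le c\Big],\qquad
M_{01}=\Pr[\theta\le c]-\E\Big[\frac{1-\theta}{\theta};\theta>c\Big]. \]
They are continuous in $c\in(0,1)$. Near $0$ we have $M_{10}>0>M_{01}$, and near $1$ the signs are reversed. So for some $c$ the ratios $M_{10}/\mu$ and $M_{01}/(1-\mu)$ have a common value $a$. Direct substitution gives
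\[ \rho_c=cM_{01}+(1-c)M_{10}=a\big(c(1-\mu)+(1-c)\mu\big), \]
so $a\ge1/\kappa$ by \eqref{eq:binary}. The rule $F=\theta$ has $|I_{10}|=\mu$ and $|I_{01}|=1-\mu$. Since $Ka>S$, Lemma~\ref{lem:direct} applies.
\end{proof}

\paragraph{Richer signals.}
If $\pi$ has a smooth density supported in the interior of $\Delta$, the same integration by parts gives $\gamma(A)=\ell_A(G)$ for smooth $G$. The price is then positive unless all influences of $G$ vanish. We now show that this changes when the possible states have lower dimension than $\Delta$. The target fixes the payout only on those states, and we are free to choose its slope in the remaining directions.

Let $\Theta$ be a closed box in $\R^d$, with $1\le d\le n-2$. A \emph{model} is a smooth embedding $P$ of $\Theta$ into the interior of $\Delta$, and the state is $p=P(\theta)$. We allow beliefs to differ. Fix a space $\cW$ of continuous functions on $\Theta$ with a finite basis $(w_j)$, and call any probability density in $\cW$ a \emph{belief}. Also fix a coalition size $r\ge1$.

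Let $N$ be the set of pairs $(\theta,\xi)\in\Theta\times Z$ such that $\xi$ is normal to the model at $P(\theta)$. Consider functions on $N$ of the form
\begin{equation}\label{eq:relation}
\sum_jw_j(\theta)\,Q_j(P(\theta),\xi),
\end{equation}
where each $Q_j$ is a polynomial on $\Delta\times Z$ of degree at most $2r$ in $p$ and at most $r$ in $\xi$. The model is \emph{nondegenerate} if \eqref{eq:relation} vanishes on $N$ only when all the $Q_j$ are zero.

\begin{lemma}\label{lem:generic}
The nondegenerate models are open and dense in the $C^\infty$ topology.
\end{lemma}

\begin{proof}
Each point of $N$ gives a linear functional on the finite-dimensional space of tuples $(Q_j)$, by evaluating \eqref{eq:relation}. Call the dimension of the span of these functionals the rank of $P$. Nondegeneracy means full rank. The rank is attained by finitely many points $(\theta_l,\xi_l)$, and normal spaces vary continuously with $P$. So small perturbations cannot lower the rank, which proves openness.

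Given a nonempty open set of models, choose $P$ in it with maximal rank, and choose points $(\theta_l,\xi_l)$ as above. Suppose a nonzero tuple makes \eqref{eq:relation} vanish on $N$. The polynomial $\sum_jw_j(\theta)Q_j$ is nonzero for $\theta$ in a nonempty open set. Pick such a $\theta_0$ distinct from all the $\theta_l$, and a nonzero normal vector $\xi_0$ there. The latter exists because $d\le n-2$. There are points $(p',\xi')$ arbitrarily near $(P(\theta_0),\xi_0)$ at which this polynomial is nonzero.

Add to $P$ a small affine map times a fixed bump function that equals $1$ near $\theta_0$ and $0$ near each $\theta_l$. We can arrange that the new model takes the value $p'$ at $\theta_0$ and has $\xi'$ as a normal vector there. The tuple now vanishes at all the $(\theta_l,\xi_l)$ but not at $(\theta_0,\xi')$. The rank has increased, a contradiction.
\end{proof}

Let $\cQ$ be the span of the functions $w(\theta)Q(P(\theta))$, with $w\in\cW$ and $Q$ a polynomial of degree at most $2r$. For smooth $F$, let $\Lambda(F)\in\R^L$ list the integrals
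\[ \int_\Theta q(\theta)\,(\partial^\alpha F)(P(\theta))\,d\theta, \]
where $q$ runs over a basis of $\cQ$ and $1\le|\alpha|\le r$. Derivatives are taken in orthonormal coordinates on $Z$. By \eqref{eq:expand}, $\Lambda$ determines every coalition's effect on the expected payout. The next lemma says that we can set it freely without changing the payout at any possible state.

\begin{lemma}\label{lem:onto}
If $P$ is nondegenerate, every vector in $\R^L$ equals $\Lambda(H)$ for some smooth $H$ that vanishes on $P(\Theta)$.
\end{lemma}

\begin{proof}
Otherwise there are $q_\alpha\in\cQ$, not all zero, with $\sum_\alpha\int q_\alpha(\partial^\alpha H)(P)\,d\theta=0$ for all such $H$. Let $k\ge1$ be the largest $|\alpha|$ with $q_\alpha\ne0$. Take $H=\varphi h^k$, where $\varphi$ and $h$ are smooth and $h$ vanishes on $P(\Theta)$. On $P(\Theta)$, the derivatives of $H$ of order below $k$ vanish, and $\partial^\alpha H=k!\,\varphi\,(\nabla h)^\alpha$ for $|\alpha|=k$. Since $\varphi$ is arbitrary and $P$ is an embedding,
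\[ \sum_{|\alpha|=k}q_\alpha(\theta)\,\big(\nabla h(P(\theta))\big)^\alpha=0\qquad\text{for all }\theta. \]
Every normal vector at $P(\theta)$ is the gradient of some such $h$: take a linear combination of local defining functions and multiply by a bump function. Thus $\sum_{|\alpha|=k}q_\alpha(\theta)\xi^\alpha$ vanishes on $N$. Nondegeneracy forces these $q_\alpha$ to be zero, contrary to the choice of $k$.
\end{proof}

\begin{theorem}\label{thm:free}
Let $P$ be nondegenerate, let $G:\Delta\to(0,1)$ be smooth, and let $K>0$. For all large $m$ there is a direct mechanism with budget $K$ such that truthful reporting gives $\E_p|\hat X-G(p)|=O(m^{-1/2})$ uniformly on $P(\Theta)$. Moreover, suppose at most $r$ arbiters pool their signals while the others report truthfully. Under every belief in $\cW$, conditional on the pooled signals:
\begin{enumerate}
\item[(a)] the expected payout does not depend on the coalition's reports;
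\item[(b)] a misreport that changes the tally strictly lowers every member's expected payment, and any other misreport changes nothing.
\end{enumerate}
Hence no such coalition can profit, whatever its stakes and side payments.
\end{theorem}

\begin{proof}
We may assume that the coalition has exactly $r$ members, by adding truthful members and averaging over their signals. If its signals have count vector $\beta$, its posterior is proportional to $wP^\beta$, where $P^\beta=\prod_xP_x(\theta)^{\beta_x}$.

\emph{The payout.} Choose $a>0$ with $a\le G\le1-a$. Lemma~\ref{lem:onto} gives $H$ vanishing on $P(\Theta)$ with $\Lambda(H)=-\Lambda(G)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ near $P(\Theta)$ and is supported where $|H|<a/2$. Then $F=G+\chi H$ takes values in $[a/2,1-a/2]$, agrees with $G$ on $P(\Theta)$, and has $\Lambda(F)=0$.

We next correct for finite $m$. Let $F_m(p)=\E_pF(\hat p)$ be the Bernstein polynomial of $F$. Consider its $k$th derivative along vectors $z_1,\dots,z_k$ of the form $e_y-e_x$. This equals $(m)_k$ times the expected $k$-fold difference of $F$ with steps $z_j/m$, taken at a point within $O(1/m)$ of $\hat p$. Since $\E_p\|\hat p-p\|=O(m^{-1/2})$, we get $D^kF_m=D^kF+O(m^{-1/2})$ uniformly for $k\le r$. So $\Lambda(F_m)=O(m^{-1/2})$.

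The same estimate holds for every smooth function. With Lemma~\ref{lem:onto}, it shows that $\Lambda$ maps the polynomials onto a dense subspace of $\R^L$, and hence onto $\R^L$. Fix polynomials $R_1,\dots,R_L$ that $\Lambda$ sends to the unit vectors, and define
\[ \hat X=F(\hat p)-\sum_{l=1}^L\Lambda_l(F_m)\,g_{R_l}(\hat x_1,\dots,\hat x_m). \]
By Lemma~\ref{lem:ustat}, the correction is uniformly $O(m^{-1/2})$. So $\hat X\in[0,1]$ for large $m$, and the error bound holds. The function $\hat X$ is symmetric, and its mean $F^*=F_m-\sum_l\Lambda_l(F_m)R_l$ satisfies $\Lambda(F^*)=0$. Apply \eqref{eq:expand} to $F^*$, multiply by $wP^\beta$, and integrate. Each term with $T\ne\emptyset$ is a linear combination of entries of $\Lambda(F^*)$, because its polynomial coefficients have degree at most $r+|T|\le2r$. Only the term $T=\emptyset$ survives, which proves (a).

\emph{The payments.} By nondegeneracy, the functions $w_jP^\beta$ with $|\beta|=r$ are linearly independent. So there are continuous functions $\varphi_{\beta'}$, for $|\beta'|=r$, with
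\[ \int wP^\beta\varphi_{\beta'}\,d\theta=\mathbf 1[\beta=\beta']\int w\,d\theta\qquad(w\in\cW). \]
Let $B_\theta$ be the symmetric $r$-linear form with $B_\theta(e_{y_1},\dots,e_{y_r})=\varphi_{\beta'}(\theta)$ whenever $y$ has count vector $\beta'$. Choose $R$ in the span of the $R_l$ so that
\[ \int q\,D^kR(P)[z_1,\dots,z_k]\,d\theta=(m)_k\int q\,B_\theta(z_1,\dots,z_k,P,\dots,P)\,d\theta \]
for all $q\in\cQ$, $1\le k\le r$, and $z_j\in Z$. This is possible because these equations simply prescribe $\Lambda(R)$.

Expand $B_\theta(e_{y_1},\dots,e_{y_r})$ using $e_{y_i}=P+(e_{y_i}-P)$, and compare with \eqref{eq:expand} for $R$. After integration against $wP^\beta$, all terms with $T\ne\emptyset$ agree. For a belief $w$ it follows that
\[ \int wP^\beta\,\E_{P(\theta)}\,g_R(y_1,\dots,y_r,x_{r+1},\dots,x_m)\,d\theta=\mathbf 1[\beta'=\beta]+C, \]
where $C$ does not depend on $y$. Pay every arbiter $\frac K{2m}(1+g_R/\max|g_R|)$. These payments are nonnegative and total at most $K$. Like the payout, they depend only on the tally. This proves (b).
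\end{proof}

Allowing many beliefs lets the guarantee cover the market stage. Suppose that everything traders know about $\theta$ before arbitration is contained in a finite-valued variable $Y$. Suppose also that $Y$ is independent of the signals given $\theta$, and that the densities of $\theta$ given $Y$ are continuous. Let $\cW$ be their span. After any history of trade, every belief lies in $\cW$. For a nondegenerate model, one mechanism announced before trading therefore keeps truthful reporting optimal at all positions and prices.

\begin{example}\label{ex:probit}
Suppose an arbiter learns only whether $\theta$ plus standard normal noise lies above $1$, below $-1$, or in between. Her signals are yes, no, and unsure. In affine coordinates the model is $u_1=\Phi(\theta-1)$, $u_2=\Phi(\theta+1)$, with slope $du_2/du_1=e^{-2\theta}$. Let $\cW$ be spanned by any one continuous density on an interval. We claim that the model is nondegenerate for every $r$.

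A relation of the form \eqref{eq:relation} would give a nonzero polynomial relation among $u_1$, $u_2$, and $e^{-2\theta}$ on an interval, and so on all of $\R$ by analyticity. Put $\zeta=e^{2\theta}u_2/u_1-1$. The tail estimate $\Phi(-s)/\Phi'(s)=1/s+O(s^{-3})$ gives $\log u_1\sim-\theta^2/2$ and $\zeta\sim2/|\theta|$ as $\theta\to-\infty$. Distinct monomials in $u_1,e^{2\theta},\zeta$ therefore have distinct orders of growth, so these three functions are algebraically independent. They generate the same field as $u_1,u_2,e^{-2\theta}$, which proves the claim.

Logistic noise behaves differently. With $a=e^2-1$, the model then lies on the hyperbola $(au_1+1)(e^2-au_2)=e^2$. The field $(au_1+1,\,e^2-au_2)$ is tangent to it and increases $\theta$. Like every affine field on $\Delta$, it equals $v_A$ for some flow $A$. For a smooth prior vanishing at its endpoints, and a target strictly increasing in $\theta$, integration by parts gives $\gamma(A)>0$. So the price is positive.
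\end{example}

The example shows that exact immunity depends on the model. For a fixed nondegenerate model, however, small mistakes have a small cost. Suppose the true prior on $\Delta$ is within Wasserstein distance $\eta$ of the assumed one. The rule $F$ in the proof above then has influences $O(\eta)$ and $\E|F-G|=O(\eta)$, since the integrands are Lipschitz. For small $\eta$ the margins in \eqref{eq:quad} stay bounded away from zero. By Lemma~\ref{lem:direct}, a budget of $O(\eta S)$ suffices. The constants depend on the model and may be large.

\section{Parameter Calibration}

We now compare Theorem~\ref{thm:binary} with the mechanism of \citet{flp}. Suppose $w$ is symmetric about $1/2$. Their mechanism then pays at most $S/\delta$ in total, which is half of their general bound. The function $\rho_c$ is convex and symmetric, so it is smallest at $c=1/2$. With $z=|2\theta-1|$, the fractional target has
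\[ \frac1\kappa=\E\Big[\frac{2z}{1+z}\Big],\qquad\text{while}\qquad\delta=\E[z^2]. \]
By \eqref{eq:binary}, the majority target costs exactly $w(1/2)$ times as much.

We have $2z/(1+z)\ge z^2$, with equality at $z=0$ and $z=1$. So $\kappa\le1/\delta$. For any $\delta\in(0,1)$, smooth priors concentrated near $\{0,\frac12,1\}$ approach equality. If the designer knows only $\delta$ and that $\mu=1/2$, the mechanism of \citet{flp} is therefore optimal among all protocols.

Knowing the prior can save much more. For the $\mathrm{Beta}(a,a)$ prior with $a>1$, we have $\delta=1/(2a+1)$. One integration by parts gives
\[ \frac1\kappa=1-2\int_{1/2}^1\frac{1-\theta}{\theta}\,w\,d\theta=\frac{w(1/2)-1}{a-1}. \]
Since $w(1/2)$ grows like $\sqrt a$, the price grows like $\delta^{-1/2}$. Table~\ref{tab:cal} lists some values. A fee rate finances arbitrarily accurate settlement if its revenue exceeds $\kappa S$, and cannot do so if its revenue falls below $\kappa S$.

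\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
$a$ & 2 & 5 & 50 & 500\\
\midrule
Freeman et al., fractional target & 5 & 11 & 101 & 1001\\
Optimal, fractional target & 2 & 2.74 & 7.04 & 20.6\\
Optimal, majority target & 3 & 6.74 & 56.0 & 520\\
\bottomrule
\end{tabular}
\caption{Budget per unit of stake under a $\mathrm{Beta}(a,a)$ prior.}
\label{tab:cal}
\end{table}

\section{Conclusion}

We determined the least budget with which interested arbiters can accurately settle a prediction market. Money is needed exactly when some pattern of lies by long and short arbiters is concealed by the prior and has positive gain. For binary signals with a smooth prior vanishing at the endpoints, every pattern is concealed, and no number of arbiters removes the cost. For generic models with enough signals, the payout rule alone neutralizes stakes of any size.

Our results assume risk-neutral arbiters whose signals come from a finite set. Adding an answer to the ballot does not by itself give Theorem~\ref{thm:free}, since the model must describe what the arbiters actually know. That theorem also gives no explicit panel size, and we do not know how fast $r$ may grow with $m$. Finally, our lower bounds hold for every choice of equilibrium strategies, but our mechanisms only make truthful reporting one equilibrium among others. The cost of also excluding uninformative equilibria, for instance with a few honest arbiters, remains open.

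\end{document}
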